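# The Cutoff Rate of Variable-Length Feedback Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a variable-length feedback (VLF) code can remove the decoder's uncertainty. Uncertainty is measured either by the Rényi entropy of order $\alpha\in(0,1)$ or by the moment of order $s=\frac1\alpha-1$ of the number of wrong guesses. For fixed-length codes, with or without feedback, the guessing problem is governed by the cutoff rate. We consider discrete memoryless channels with capacity $C>0$ and finite $C_1$, the largest divergence between two rows of the channel. For these channels, we show that VLF coding replaces the cutoff rate by a strictly larger single-letter rate $R_\alpha$. For all but finitely many $\alpha$, the least average decoding time for $M$ messages and guessing moment at most $\epsilon$ is $\frac{\log M}{R_\alpha}+\frac1{C_1}\log\frac1\epsilon+O(\log\log M)$, uniformly in $\epsilon\in(0,1]$. At the remaining orders a positive term of order $\sqrt{\log M}$ appears, and we find its coefficient. The rate $R_\alpha$ is also the best constant in a stopped Rényi-entropy inequality. For every binary-input channel in this class, the ordinary cutoff rate ($s=1$) of VLF codes equals capacity.

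## I. Introduction

In a variable-length feedback (VLF) code, the encoder sees the past outputs of a discrete memoryless channel (DMC), and the decoder uses those outputs to decide when to stop. Burnashev [1] shows that the best error exponent at rate $r<C$ is $C_1(1-r/C)$. Yamamoto and Itoh [2] reach this exponent with communication and confirmation phases, and Berlin *et al.* [3] give a converse with the same two phases. Polyanskiy *et al.* [4] treat non-vanishing error probabilities, and Yavas [5] settles the second-order term in that regime.

The converse in [5] rests on a speed limit for the Rényi entropy of the message posterior $\boldsymbol\rho(t)$. By [5, Lem. 2], every VLF code with $M$ messages and decoding time $\tau$ satisfies
$$\log M-\mathbb E[H_\alpha(\boldsymbol\rho(\tau))]\le C_\alpha^{\rm S}\,\mathbb E[\tau],\qquad \alpha>1,\tag{1}$$
where $C_\alpha^{\rm S}$ is the Sibson capacity. We ask what replaces (1) when $\alpha<1$.

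Orders below one give weight to unlikely messages, and they have an operational meaning. Suppose that the decoder guesses messages one at a time and succeeds at guess number $G$. Arıkan [6] relates $\mathbb E[G^s]$ to the Rényi entropy of order $\alpha=\frac1{1+s}$. For block codes, the supremum of the rates at which $\mathbb E[G^s]\to1$ is the cutoff rate $C_\alpha^{\rm S}$, the computational limit of sequential decoding. Bunte and Lapidoth [7] prove that feedback does not increase it at fixed blocklength. Burin and Shayevitz [8] give an explicit feedback scheme that attains it in a relaxed sense.

A VLF code with error probability $o(M^{-s})$ also has $\mathbb E[G^s]\to1$. Burnashev's exponent therefore yields the rate $(1/C+s/C_1)^{-1}$, which is below capacity for every $s>0$ when $C_1<\infty$. This approach treats all errors as equally costly.

The closest earlier work concerns unequal error protection. Borade *et al.* [9] identify the red-alert exponent, the largest missed-detection exponent of one special message at capacity. Nakiboğlu *et al.* [10] find the rate–exponent region of VLF codes carrying a fixed number of sub-messages. The tradeoff underlying our rate, between mutual information and the divergence from the output law to one row of the channel, comes from these papers. Their results are first-order and concern a division of the message fixed in advance, whereas a guessing order may depend arbitrarily on the outputs.

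### A. Main Contributions

For every DMC with $C>0$ and $C_1<\infty$, and every $\alpha\in(0,1)$, we prove that (1) holds with the constant
$$R_\alpha=\max_{P_{ZX}}\min\Big\{I(X;Y\mid Z),\ \alpha\sum_{z,x}P_{ZX}(z,x)D(P_{Y|X=x}\|P_{Y|X=z})\Big\},\tag{2}$$
and with no smaller constant. Here $Z$ takes values in the input alphabet. We also show that $R_\alpha$ is the cutoff rate of VLF codes. It always exceeds $C_\alpha^{\rm S}$, and it equals $C$ on a whole interval of orders.

We then determine the optimal decoding time up to $O(\log\log M)$, except at finitely many orders. At those orders we find the exact square-root term. Such an order exists for the ternary symmetric channel.

The converse follows the posterior together with its normalized $\alpha$th power, and it splits the decoding time as in [3]. The direct part modifies posterior matching [12], [13], with the random shifts of Li and El Gamal [14] (see also [15]). Messages in the far tails of the posterior all send one common symbol, a form of the signaling used in [9]–[11]. Meanwhile, the decoder recovers the past inputs with logarithmic delay and uses them to steer two information walks to a common endpoint.

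### B. Paper Organization

Sections II and III give the notation and the problem, and Section IV states the results. Section V collects supporting lemmas. Sections VI–VIII prove the theorems, and Section IX concludes. The appendices prove the two lemmas used for steering.

## II. Notation and Definitions

Logarithms are natural, $[M]=\{1,\dots,M\}$, and $u^\pm=\max\{\pm u,0\}$. We write $H$ for Shannon entropy and $H_\alpha(\boldsymbol\rho)=\frac1{1-\alpha}\log\sum_m\rho_m^\alpha$ for Rényi entropy.

The DMC has finite alphabets $\mathcal X,\mathcal Y$, rows $P_x=P_{Y|X=x}$, capacity $C$, and capacity-achieving output law $P_Y^*$. Let
$$C_1=\max_{x,z}D(P_x\|P_z),\qquad \widetilde C=\max_zD(P_Y^*\|P_z),$$
$$C_\alpha^{\rm S}=\max_P\frac{\alpha}{\alpha-1}\log\sum_y\Big(\sum_xP(x)P_x(y)^\alpha\Big)^{1/\alpha}.$$
The constant $\widetilde C$ is the red-alert exponent of [9].

We assume throughout that $C>0$ and $C_1<\infty$. All transition probabilities are then positive once unused outputs are removed. Hence $b=\max_{x,z,y}\log\frac{P_x(y)}{P_z(y)}$ is finite, and it also bounds the log-ratio of any two mixtures of rows. We fix $s>0$ and $\alpha=\frac1{1+s}$. Implied constants may depend on the channel and on $\alpha$.

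Let $p$ be a law of $(Z,X)$ on $\mathcal X^2$, let $Y$ be the channel output for input $X$, and let $Q_z^p$ be the law of $Y$ given $Z=z$. With $P_X$ and $P_Z$ denoting the rows indexed by $X$ and $Z$, define
$$\imath=\log\frac{P_X(Y)}{Q_Z^p(Y)},\qquad \jmath=\alpha\log\frac{P_X(Y)}{P_Z(Y)},\qquad I(p)=\mathbb E[\imath],\qquad B(p)=\mathbb E[\jmath].\tag{3}$$
Then $R_\alpha=\max_p\min\{I(p),B(p)\}$. Let $\mathcal P^*$ be the set of maximizers. The identity
$$B(p)=\alpha\Big(I(p)+\sum_zp(z)D(Q_z^p\|P_z)\Big)\tag{4}$$
shows that $\alpha C\le R_\alpha\le C$.

For $\mu\in[0,1]$, put $\varphi(\mu)=\max_p[(1-\mu)I(p)+\mu B(p)]$. Since $I$ is concave and $B$ is linear, the minimax theorem gives
$$\max_p\min\{I(p),B(p)-u\}=\min_{\mu\in[0,1]}[\varphi(\mu)-\mu u],\qquad u\in\mathbb R.\tag{5}$$
In particular, the convex function $\varphi$ has minimum $R_\alpha$. Let $[\mu_-,\mu_+]$ be its interval of minimizers, and define
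$$d=\mu_+-\mu_-,\qquad V=\min_{p\in\mathcal P^*}\operatorname{Var}_p[\imath-\jmath].\tag{6}$$
We call $\alpha$ *regular* if $d=0$ and *exceptional* if $d>0$.

## III. Problem Formulation

**Definition 1.** A VLF code with $M$ messages has the following components.

1. A message $W$ uniform on $[M]$ and independent common randomness $U$.
2. Encoders $X_t=\mathsf f_t(U,W,Y^{t-1})$ for $t\ge1$.
3. A stopping time $\tau$ of $\mathcal F_t=\sigma(U,Y^t)$ with $\mathbb E[\tau]<\infty$.
4. An ordering of $[M]$ determined by $(U,Y^\tau)$.

We write $G$ for the position of $W$ in the ordering, and $\rho_m(t)=\mathbb P[W=m\mid\mathcal F_t]$. The two fundamental limits are
$$N_{\rm G}^*(M,\epsilon)=\inf\{\mathbb E[\tau]:\mathbb E[(G-1)^s]\le\epsilon\},$$
$$N_{\rm H}^*(M,h)=\inf\{\mathbb E[\tau]:\mathbb E[H_\alpha(\boldsymbol\rho(\tau))]\le h\}.$$
Note that $\mathbb E[(G-1)^s]\to0$ if and only if $\mathbb E[G^s]\to1$.

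We allow any alphabet for $U$. Each problem involves two expectations, so Carathéodory's theorem reduces $U$ to three values, as in [4].

## IV. Main Results

### A. The Minimum Decoding Time Under a Guessing Constraint

Define
$$N_\alpha(M)=\frac{\log M}{R_\alpha}+d\sqrt{\frac{2V\log M}{\pi R_\alpha^3}}.\tag{7}$$

**Theorem 1.** Consider a DMC with $C>0$ and $C_1<\infty$, and fix $\alpha\in(0,1)$. As $M\to\infty$, uniformly in $\epsilon\in(0,1]$,
$$N_{\rm G}^*(M,\epsilon)=N_\alpha(M)+\frac1{C_1}\log\frac1\epsilon+\begin{cases}O(\log\log M),&\alpha\text{ regular},\\ o(\sqrt{\log M}),&\alpha\text{ exceptional}.\end{cases}\tag{8}$$

*Proof:* See Sections VI and VII.

The rate of a code is $\log M/\mathbb E[\tau]$. Dividing (8) by the average decoding time gives the following consequence.

**Corollary 1.** Under the same assumptions, the supremum of the rates at which VLF codes can achieve $\mathbb E[G^s]\to1$ is $R_\alpha$. At a rate $r\in(0,R_\alpha)$, the optimal exponent of $\mathbb E[(G-1)^s]$ per unit of average decoding time is $C_1(1-r/R_\alpha)$.

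This is Burnashev's line with $R_\alpha$ in place of $C$.

### B. The Stopped Rényi-Entropy Inequality Below Order One

**Theorem 2.** Consider a DMC with $C>0$ and $C_1<\infty$, and fix $\alpha\in(0,1)$. Every VLF code satisfies
$$\log M-\mathbb E[H_\alpha(\boldsymbol\rho(\tau))]\le R_\alpha\,\mathbb E[\tau].\tag{9}$$
For each fixed $h>0$, $N_{\rm H}^*(M,h)$ equals $N_\alpha(M)$ up to the remainder in (8). In particular, the constant in (9) cannot be lowered.

*Proof:* See Section VIII.

### C. Properties of the Rate

**Theorem 3.** For every DMC with $C>0$ and $C_1<\infty$, the following hold.

(a) $R_\alpha>C_\alpha^{\rm S}$ for every $\alpha\in(0,1)$.

(b) $R_\alpha=C$ if and only if $s\le\widetilde C/C$.

(c) Only finitely many orders are exceptional, and $V>0$ at each of them.

(d) If $|\mathcal X|=2$, then every order is regular and $\widetilde C>C$. In particular, $R_{1/2}=C$.

*Proof:* See Section VIII.

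By part (a) and Theorem 2, inequality (1) fails at every order below one on every channel in this class.

For the binary symmetric channel with crossover probability $0.11$, we have $\widetilde C/C\approx1.35$. The table lists the rates in bits.

| $s$ | Fixed length, $C_\alpha^{\rm S}$ | $(1/C+s/C_1)^{-1}$ | $R_\alpha$ | $C$ |
|---|---|---|---|---|
| 1 | 0.299 | 0.412 | 0.500 | 0.500 |
| 2 | 0.209 | 0.351 | 0.479 | 0.500 |

Exceptional orders do occur. Take the ternary symmetric channel on $\{0,1,2\}$ with off-diagonal entries in $(0,\frac13)$. Put $Q=\frac12(P_1+P_2)$, $C'=D(P_1\|Q)$, and $D'=D(P_0\|Q)$. We have $D'>C'$, since otherwise the non-uniform law $Q$ would be the capacity-achieving output.

At $\alpha=C'/C_1$, the choice $Z=0$ with $X$ uniform on $\{1,2\}$ gives $\varphi\ge C'$. By symmetry and the optimality condition (11) below, $\varphi(\mu)=C'$ exactly when $(1-\mu)D'\le C'$. Hence $R_\alpha=C'$ and $d=C'/D'>0$.

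## V. Supporting Results

From now on, $R=R_\alpha$, $k=\log M$, and $n=k/R$. The symbol $\delta_k$ stands for any quantity that is $O(\log k)$ when $d=0$ and $o(\sqrt k)$ when $d>0$.

### A. The Dual Problem

We have $\varphi(\mu)=\max_z\max_Ph_{\mu,z}(P)$, where $h_{\mu,z}(P)$ is the value of $(1-\mu)I+\mu B$ when $Z=z$ and $X\sim P$. For an output law $Q$, let
$$g_{\mu,z}(x;Q)=(1-\mu)D(P_x\|Q)+\mu\alpha D(P_x\|P_z).$$
If $P'$ has output law $Q'$, then
$$h_{\mu,z}(P')=\sum_xP'(x)g_{\mu,z}(x;Q)-(1-\mu)D(Q'\|Q).\tag{10}$$
By the Karush–Kuhn–Tucker conditions, an input law $P$ with output law $Q$ maximizes the concave function $h_{\mu,z}$ if and only if
$$g_{\mu,z}(x;Q)\le h_{\mu,z}(P)\quad\text{for all }x,\text{ with equality when }P(x)>0.\tag{11}$$

**Lemma 1.** Suppose that $d>0$. If $p\in\mathcal P^*$ and $p(z,x)>0$, then $p(\cdot|z)$ maximizes $h_{\mu,z}$ for all $\mu\in[\mu_-,\mu_+]$, and
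$$D(P_x\|Q_z^p)=\alpha D(P_x\|P_z)=R.\tag{12}$$
The law $Q_z^p$ is the same for all $p\in\mathcal P^*$ with $p(z)>0$.

*Proof:* For such $\mu$, we have $R\le(1-\mu)I(p)+\mu B(p)\le\varphi(\mu)=R$. Thus each conditional law $p(\cdot|z)$ is a maximizer with value $R$. Equality in (11) at two values of $\mu$ gives (12). Since $\mu_-<1$, (10) and (11) show that all maximizers of $h_{\mu_-,z}$ have the same output law. ∎

The next lemma bounds the price of favoring one of $I$ and $B$ over the other.

**Lemma 2.** There is a constant $\kappa$ such that, for every real $u$, some law $p^u$ satisfies $I(p^u)\ge i(u)$ and $B(p^u)\ge i(u)+u$, where
$$i(u)=R-\mu_+u^++\mu_-u^--\kappa u^2.\tag{13}$$

*Proof:* See Appendix A.

We take $p^0$ to be a minimizer in (6). We also fix $u_0\in(0,1]$ such that $R/2\le i(u)\le2R$ for $|u|\le u_0$.

### B. Posterior Drifts and Terminal Bounds

Fix a VLF code with $M\ge2$. All its posterior probabilities are positive. Define $\tilde\rho_m(t)=\rho_m(t)^\alpha/\sum_{j}\rho_j(t)^\alpha$ and
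$$A_t=\log\frac1{\rho_W(t)},\qquad\Phi_t=\log\frac1{\tilde\rho_W(t)},\qquad\Phi_t'=\log\frac{1-\tilde\rho_W(t)}{\tilde\rho_W(t)}.$$
These processes have increments bounded by $b$, and $A_0=\Phi_0=k$. Moreover,
$$\mathbb E[A_t\mid\mathcal F_t]=H(\boldsymbol\rho(t)),\qquad\mathbb E[\Phi_t\mid\mathcal F_t]=\alpha H(\boldsymbol\rho(t))+(1-\alpha)H_\alpha(\boldsymbol\rho(t)),\tag{14}$$
and the same identities hold at integrable stopping times. Let
$$\Pi_t^\pm=Rt-k+(1-\mu_\pm)A_t+\mu_\pm\Phi_t.$$

**Lemma 3.** For integrable stopping times $\sigma\le\sigma'$ of $(\mathcal F_t)$,
$$0\le\mathbb E[\Pi_\sigma^\pm]\le\mathbb E[\Pi_{\sigma'}^\pm],\qquad\mathbb E[\Phi'_\sigma-\Phi'_{\sigma'}]\le\alpha C_1\mathbb E[\sigma'-\sigma].\tag{15}$$

*Proof:* Let $q_t$ and $\tilde q_t$ be the input laws that the encoder at time $t$ induces from $\boldsymbol\rho(t-1)$ and $\tilde{\boldsymbol\rho}(t-1)$. Set $p_t(z,x)=\tilde q_t(z)q_t(x)$. Bayes' rule gives $\mathbb E[A_{t-1}-A_t\mid\mathcal F_{t-1}]=I(p_t)$. Together with Jensen's inequality, it also gives
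$$\Phi_{t-1}-\Phi_t=\log\frac{P_{X_t}(Y_t)^\alpha}{\sum_z\tilde q_t(z)P_z(Y_t)^\alpha}\le\alpha\sum_z\tilde q_t(z)\log\frac{P_{X_t}(Y_t)}{P_z(Y_t)}.\tag{16}$$
The right side has conditional mean $B(p_t)$. Hence $\mathbb E[\Pi_t^\pm-\Pi_{t-1}^\pm\mid\mathcal F_{t-1}]\ge R-\varphi(\mu_\pm)=0$.

For $\Phi'$, relation (16) holds with $\tilde q_t$ replaced by the corresponding law over the messages other than $W$. Given $(W,\mathcal F_{t-1})$, the right side then has mean at most $\alpha C_1$. Summing the bounded increments between the stopping times proves (15). ∎

The next lemma uses the Hölder step behind Arıkan's guessing inequality [6].

**Lemma 4.** If $\mathbb E[(G-1)^s]\le\epsilon\le1$, then
$$\mathbb E[H(\boldsymbol\rho(\tau))]=O(1),\qquad\mathbb E[\Phi'_\tau]\le\alpha\log\epsilon+O(\log k),\tag{17}$$
$$\mathbb E[H_\alpha(\boldsymbol\rho(\tau))]\le\frac{\epsilon^\alpha(1+k)^{1-\alpha}}{1-\alpha}.\tag{18}$$

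*Proof:* Condition on the terminal observation, and list the posterior in guessing order as $\rho_1,\dots,\rho_M$. Put
$$g=\sum_{j\ge2}(j-1)^s\rho_j,\qquad S=\sum_{j\ge2}\rho_j^\alpha\ge1-\rho_1.$$
Comparison with the weights $\frac1{2j^2}$ gives $H\le\log2+2\sum_j\rho_j\log j\le\log 2+2^{s+1}g/s$. Since $s\alpha=1-\alpha$, Hölder's inequality gives
$$S\le g^\alpha\Big(\sum_{j<M}\frac1j\Big)^{1-\alpha}\le g^\alpha(1+k)^{1-\alpha}.$$
The conditional mean of $\Phi'_\tau$ is at most
$$\alpha H+\rho_1\log S+(1-\rho_1)\log(1+S)\le\alpha H+\log S+1.$$
Also, $(1-\alpha)H_\alpha\le\log(1+S)\le S$. Taking expectations and applying Jensen's inequality completes the proof. ∎

### C. A Martingale Limit

We use the following standard fact.

**Lemma 5.** For each $n$, let $S$ be a martingale with $S_0=0$ and increments bounded uniformly in $n$. Let $\langle S\rangle$ be its predictable quadratic variation, and let $\sigma$ be a stopping time bounded by $O(n)$. If $\langle S\rangle_\sigma/n\to v$ in probability, then
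$$\mathbb E\big[\max_{t\le\sigma}S_t\big]=\sqrt{2vn/\pi}+o(\sqrt n).$$
If only $\langle S\rangle_\sigma/n\ge v-o_{\mathbb P}(1)$, the same relation holds with $\ge$.

The first statement follows from the martingale invariance principle [17] and the reflection principle, with uniform integrability supplied by Doob's $L^2$ inequality. For the second, stop as soon as $\langle S\rangle$ reaches $vn$.

## VI. Proof of the Converse in Theorem 1

We prove the lower bound for every code that satisfies (17). By Lemma 4, this suffices.

### A. Splitting the Decoding Time

Let $\tau_1$ be the minimum of $\tau$ and the first time at which $\max_m\rho_m(t)\ge1-1/k$. Fano's inequality and (17) give $\mathbb E[A_{\tau_1}]=O(1)$.

One channel use shrinks $1-\rho_m$ by a factor of at most $e^b$. Hence $1-\max_m\rho_m(\tau_1)\ge e^{-b}/k$ for large $k$. Since $\max_m\tilde\rho_m\le\max_m\rho_m$, it follows that $\Phi'_{\tau_1}\ge\Phi_{\tau_1}-\log k-b$. By (15) and (17),
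$$\alpha C_1\mathbb E[\tau-\tau_1]\ge\mathbb E[\Phi_{\tau_1}]+\alpha\log\tfrac1\epsilon-O(\log k).$$

Set $\Delta=\mathbb E[\Pi^+_{\tau_1}]\ge0$. Then $R\,\mathbb E[\tau_1]=k+\Delta-\mu_+\mathbb E[\Phi_{\tau_1}]-O(1)$. A point mass on a pair attaining $C_1$ shows that $\mu_+\alpha C_1\le\varphi(\mu_+)=R$. Adding the two time bounds and using $\Phi_{\tau_1}\ge0$, we obtain
$$\mathbb E[\tau]\ge\frac{k+\Delta}R+\frac1{C_1}\log\frac1\epsilon-O(\log k).\tag{19}$$
This proves the converse when $d=0$.

For $d>0$, it remains to show that
$$\Delta\ge d\sqrt{2Vn/\pi}-o(\sqrt n).\tag{20}$$
It suffices to treat an arbitrary sequence of codes with $\Delta=O(\sqrt n)$. For such a sequence, $\mathbb E[\tau_1]\le n+O(\sqrt n)$. Moreover, $\Pi^+-\Pi^-=d(\Phi-A)$ and $\mathbb E[\Pi^-_{\tau_1}]\ge0$, so $\mathbb E[\Phi_{\tau_1}]=O(\sqrt n)$.

### B. The Joint Type Approaches $\mathcal P^*$

For the analysis only, draw $Z_t\sim\tilde q_t$ using fresh randomness. Let $\overline P_t=\sum_xq_t(x)P_x$. For a family $\mathbf Q=(Q_z)$ of mixtures of rows, define
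$$K_t^{\mathbf Q}=\sum_{r\le t}\log\frac{\overline P_r(Y_r)}{Q_{Z_r}(Y_r)},\qquad\widetilde K_t=\sum_{r\le t}\log\frac{\sum_z\tilde q_r(z)P_z(Y_r)^\alpha}{P_{Z_r}(Y_r)^\alpha}.$$
Given $(U,Y^{t-1},Z^{t-1})$, the variables $Y_t\sim\overline P_t$ and $Z_t\sim\tilde q_t$ are independent. Hence $e^{-K^{\mathbf Q}_t}$ and $e^{-\widetilde K_t}$ are martingales with mean one. By Bayes' rule and the equality in (16),
$$k-A_t=\sum_{r\le t}\log\frac{P_{X_r}(Y_r)}{Q_{Z_r}(Y_r)}-K^{\mathbf Q}_t,\qquad k-\Phi_t=\alpha\sum_{r\le t}\log\frac{P_{X_r}(Y_r)}{P_{Z_r}(Y_r)}-\widetilde K_t.\tag{21}$$

Evaluate (21) at $\tau_1$, and let $\hat p$ be the type of $(Z_t,X_t)_{t\le\tau_1}$. Both $A_{\tau_1}$ and $\Phi_{\tau_1}$ are $o_{\mathbb P}(n)$. By Ville's inequality, both $K$ terms are at least $-\sqrt n$ with probability tending to one. Each sum differs from the sum of its conditional means by a martingale with variance $O(n)$. Therefore
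$$\tau_1\sum_{z,x}\hat p(z,x)D(P_x\|Q_z)\ge k-o_{\mathbb P}(n),\qquad\tau_1B(\hat p)\ge k-o_{\mathbb P}(n).$$
The minimum over $\mathbf Q$ of the sum on the left is $I(\hat p)$, and finite nets approximate this minimum uniformly in $\hat p$. Thus
$$\frac{\tau_1}n\min\{I(\hat p),B(\hat p)\}\ge R-o_{\mathbb P}(1).$$
The minimum is at most $R$, so $\tau_1/n\ge1-o_{\mathbb P}(1)$. Since $\mathbb E[\tau_1]/n\le1+o(1)$, we get $\tau_1/n\to1$ in probability. By compactness, the distance from $\hat p$ to $\mathcal P^*$ tends to zero in probability.

### C. The Square-Root Term

For each $z$, let $Q_z^\pm$ be the output law of a maximizer of $h_{\mu_\pm,z}$. If $p(z)>0$ for some $p\in\mathcal P^*$, choose $Q_z^+=Q_z^-=Q_z^p$, as Lemma 1 allows. Put
$$\xi_t^\pm=(1-\mu_\pm)\log\frac{P_{X_t}(Y_t)}{Q^\pm_{Z_t}(Y_t)}+\mu_\pm\alpha\log\frac{P_{X_t}(Y_t)}{P_{Z_t}(Y_t)}.$$
By (11), its mean $\bar\xi_t^\pm$ given $(W,U,Y^{t-1},Z^t)$ is at most $R$. Define the martingales $S_t^\pm=\sum_{r\le t}(\xi_r^\pm-\bar\xi_r^\pm)$. Then (21) gives
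$$\Pi_t^\pm+S_t^\pm=\sum_{r\le t}(R-\bar\xi_r^\pm)+(1-\mu_\pm)K_t^{\mathbf Q^\pm}+\mu_\pm\widetilde K_t.\tag{22}$$

Let $\Omega\ge0$ be the maximum, over $0\le r\le t\le\lceil2n\rceil$, of the variables
$$K_r^{\mathbf Q^\pm}-K_t^{\mathbf Q^\pm},\qquad\widetilde K_r-\widetilde K_t,\qquad A_t-\Phi_t.$$
The exponential of each of these $O(n^2)$ variables has mean one. Hence $\mathbb E[\Omega]=O(\log n)$.

By (22), neither process $\Pi^\pm+S^\pm$ drops by more than $\Omega$ between two times in this range. Also, $\Pi_t^+\ge\Pi_t^--\Omega$. With $\sigma=\min\{\tau_1,\lceil2n\rceil\}$, every $t\le\sigma$ therefore satisfies
$$\Pi_\sigma^++S_\sigma^+\ge\Pi_t^++S_t^+-\Omega\ge\Pi_t^-+S_t^+-2\Omega\ge S_t^+-S_t^--3\Omega.$$
Maximizing over $t$, taking expectations, and using Lemma 3 gives
$$\Delta\ge\mathbb E\big[\max_{t\le\sigma}(S_t^+-S_t^-)\big]-O(\log n).$$

The conditional variance of $\xi_t^+-\xi_t^-$ is a fixed function $v(Z_t,X_t)$. Under any $p\in\mathcal P^*$, we have $\xi^+-\xi^-=d(\jmath-\imath)$, whose mean given $(Z,X)$ is zero by (12). Thus $\sum p(z,x)v(z,x)\ge d^2V$ on $\mathcal P^*$. Section VI-B now gives $\langle S^+-S^-\rangle_\sigma/n\ge d^2V-o_{\mathbb P}(1)$, and Lemma 5 proves (20). ∎

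## VII. Proof of the Achievability Bound in Theorem 1

We first construct one round, made of a communication phase and a confirmation phase. The code repeats rounds until one is accepted.

### A. Steering the Information Walks

Suppose that, given the past, $(Z_t,X_t)$ has law $p^{u_t}$ with $|u_t|\le u_0$, and that $Y_t$ is the channel output. Let $\imath_t,\jmath_t$ be the variables in (3), and define
$$\Lambda_t=\sum_{r\le t}\imath_r,\qquad\Gamma_t=\sum_{r\le t}\jmath_r,\qquad T_t=\min_{0\le r\le t}(\Lambda_r+\Gamma_t-\Gamma_r).$$
The communication phase aims to bring $T_t$ close to $k$.

The decoder will learn the inputs with a delay $\ell=O(\log k)$, fixed in Lemma 7. We therefore steer a delayed state. Let $a_t$ and $e_t$ be $\imath_t$ and $\imath_t-\jmath_t$ minus their respective conditional means, with $a_t=e_t=0$ for $t\le0$. Starting from $\lambda_0=\psi_0=0$, set
$$\lambda_t=\lambda_{t-1}+i(u_t)+a_{t-\ell},\qquad\psi_t=\psi_{t-1}-u_t+e_{t-\ell}.\tag{23}$$
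Both $|a_t|$ and $|a_t-e_t|$ are at most $2b$. By Lemma 2, $\Gamma_t-\Gamma_r$ is at least the increment of $\lambda-\psi$ from $r$ to $t$, minus $4b\ell$. In the same way,
$$\Lambda_t\ge\lambda_t-2b\ell,\qquad\text{and hence}\qquad T_t\ge\lambda_t-\psi_t+\min_{r\le t}\psi_r-6b\ell.\tag{24}$$

**Lemma 6.** Let $k'=k+3b\ell+1$. There are a rule choosing $u_t\in[-u_0,u_0]$ from $(\lambda_r,\psi_r)_{r<t}$ and a stopping time $\nu$ of $(\lambda,\psi)$ such that
$$\lambda_\nu\ge k',\qquad\mathbb E[\nu]\le N_\alpha(M)+\delta_k,\qquad\mathbb E\big[\psi_\nu-\min_{r\le\nu}\psi_r\big]\le\delta_k.$$

*Proof:* See Appendix B.

For the analysis, we continue the process after $\nu$ with $u_t=0$.

### B. The Communication Phase

Let $U_0,U_1,\dots$ be independent, uniform on $[0,1)$, and shared by the terminals. Message $m$ is placed at $\theta_m=(m-1+U_0)/M$, so $\Theta=\theta_W$ is uniform.

Both terminals maintain a positive density $f_t$ on $[0,1)$, with $f_0=1$ and distribution function $F_t$. Its central interval is
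$$\mathcal J_t=\{\theta:k^{-4}\le F_t(\theta)\le1-k^{-4}\}.$$
Channel use $t$ proceeds as follows.

1. Choose $u_t$ by the rule of Lemma 6. Draw $Z_t$ from the first marginal of $p^{u_t}$ using common randomness. Let $P=p^{u_t}(\cdot|Z_t)$, with output law $Q_t$.
2. Choose an output $y_0$ that maximizes the variance of $x\mapsto P_x(y_0)$ under $P$. Order the inputs by increasing $P_x(y_0)$, and let $\mathsf q:[0,1)\to\mathcal X$ be the quantile function of $P$ in that order. Give each point $\theta$ the label
$$x_t(\theta)=\mathsf q\big((F_{t-1}(\theta)+U_t)\bmod1\big).$$
3. Message $m$ sends $x_t(\theta_m)$ if $\theta_m\in\mathcal J_{t-1}$. Otherwise it sends $Z_t$.
4. Set $f_t(\theta)=f_{t-1}(\theta)P_{x_t(\theta)}(Y_t)/Q_t(Y_t)$. This is a density because the label has law $P$ under $f_{t-1}$.
5. Update (23). If $t>\ell$, replace $X_{t-\ell}$ by the time-$(t-\ell)$ label of the median of $F_t$.

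Let $\bar n=\lceil k^2\rceil$. If $\nu>\bar n$, the round is rejected at time $\bar n$. Otherwise the phase ends at $\nu$, and the tentative decision $\widehat W$ is the message nearest to the median of $F_\nu$.

We run two auxiliary systems on the same randomness.

- In the *reference system*, the input is always $x_t(\Theta)$. Here $f_t$ is the conditional density of $\Theta$ given $\mathcal H_t=\sigma(Z_r,U_r,Y_r:1\le r\le t)$.
- The *ideal system* also uses the true past input in step 5. Because $U_t$ is a fresh uniform shift, this system satisfies the hypothesis of Section VII-A.

The *cut points of time $r$* are the discontinuities of $x_r(\cdot)$ and the endpoints of $\mathcal J_{r-1}$. There are at most $|\mathcal X|+2$ of them. In the reference system, let $\mathcal G$ be the event that, for every $0\le t\le\bar n$, the interval $\mathcal J_t$ contains $\Theta$ and contains no cut point of a time $r\le t-\ell$.

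**Lemma 7.** There is a constant $c>0$ such that $\ell=\lceil\frac8c\log k\rceil$ gives $\mathbb P[\mathcal G^{\rm c}]=O(k^{-2})$.

*Proof:* We show that $F_t$ at a given point approaches $\{0,1\}$ geometrically fast. A related contraction for probabilistic bisection appears in [16].

Since $I(p^{u_t})\ge R/2$, the law $P$ in step 1 has mutual information at least $R/4$ with conditional probability at least $R/(4C)$. For such $P$, the non-decreasing function $g(v)=P_{\mathsf q(v)}(y_0)$ has variance bounded away from zero, and
$$\int_0^1g(v)\sin(2\pi v)\,dv=\int_0^{1/2}\big(g(v)-g(1-v)\big)\sin(2\pi v)\,dv<0.$$
For each $y_0$ this integral is continuous in $P$. By compactness, the first Fourier coefficient of $g$ satisfies $|\hat g(1)|\ge c_0$ for a constant $c_0>0$.

Let $\theta$ be $\mathcal H_{t-1}$-measurable with $\beta=F_{t-1}(\theta)\in(0,1)$. Given $(\mathcal H_{t-1},Z_t,U_t)$, let $Q'$ and $Q''$ be the laws of $Y_t$ under $\Theta<\theta$ and $\Theta>\theta$. Extending $g$ periodically,
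$$Q'(y_0)-Q''(y_0)=\frac1{\beta(1-\beta)}\int_{U_t}^{U_t+\beta}\big(g(v)-Q_t(y_0)\big)\,dv.$$
As a function of $U_t$, this has a first Fourier coefficient of modulus $|\hat g(1)|\frac{\sin\pi\beta}{\pi\beta(1-\beta)}\ge|\hat g(1)|$. Its mean square is therefore at least $c_0^2$ for the laws $P$ above.

By Bayes' rule, observing $Y_t$ multiplies $\sqrt{F(\theta)(1-F(\theta))}$ on average by
$$\sum_y\sqrt{Q'(y)Q''(y)}\le1-\tfrac18\big(Q'(y_0)-Q''(y_0)\big)^2.$$
With $c=Rc_0^2/(32C)$, every cut point $\theta$ of time $r$ thus satisfies
$$\mathbb E\Big[\sqrt{F_t(\theta)(1-F_t(\theta))}\Big]\le\tfrac12e^{-c(t-r)},\qquad t\ge r.$$
Markov's inequality gives $\mathbb P[\theta\in\mathcal J_t]\le k^2e^{-c\ell}\le k^{-6}$ for $t\ge r+\ell$. Also, $\mathbb P[\Theta\notin\mathcal J_t]=2k^{-4}$. A union bound finishes the proof. ∎

On $\mathcal G$, all points of $\mathcal J_t$ share their labels through time $t-\ell$. Hence every estimate in step 5 is correct, and the three systems coincide through time $\bar n$. In particular, the actual communication phase has mean length at most $N_\alpha(M)+\delta_k$, and $\mathbb P[\nu>\bar n]=O(1/k)$.

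### C. The Likelihoods of the Wrong Messages

Let $\mathsf L_m$ be the likelihood of message $m$ at time $\nu$ under the actual encoder of step 3. The decoder computes
$$\mathsf D=\sum_{m\ne\widehat W}|m-\widehat W|^s\,\mathsf L_m/\mathsf L_{\widehat W}.$$

**Lemma 8.** On $\mathcal G\cap\{\nu\le\bar n\}$, we have $\widehat W=W$ and $\log\mathsf D\le(k-T_\nu)/\alpha+O(\log k)$.

*Proof:* Points of $\mathcal J_\nu$ can differ in label from $\Theta$ only during the last $\ell$ steps. By (24), $f_\nu\ge e^{\Lambda_\nu-b\ell}\ge eM$ on $\mathcal J_\nu$. This interval therefore has length less than $\frac1{2M}$, so $\widehat W=W$.

For $m\ne W$, let $r$ be the first time with a cut point in the closed interval between $\theta_m$ and $\Theta$. We have $r\le\nu$, since otherwise $f_\nu=e^{\Lambda_\nu}>M$ on an interval of length at least $1/M$. The density $f_{r-1}$ equals $e^{\Lambda_{r-1}}$ on this interval, so
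$$|m-W|\le Me^{-\Lambda_{r-1}}.$$
In particular, at most $2Me^{-\Lambda_{r-1}}$ wrong messages have a given $r$.

Before time $r$, messages $m$ and $W$ send the same inputs. For $t>r+\ell$, the interval $\mathcal J_{t-1}$ contains $\Theta$ but not the cut point. It therefore excludes $\theta_m$, and message $m$ sends $Z_t$. Consequently,
$$\log\frac{\mathsf L_m}{\mathsf L_W}\le-\frac{\Gamma_\nu-\Gamma_{r-1}}\alpha+b(\ell+1).$$
Summing over $m$ and using $1+s=1/\alpha$ gives
$$\mathsf D\le2e^{b(\ell+1)}\sum_{r=1}^\nu\exp\Big\{\frac{k-\Lambda_{r-1}-\Gamma_\nu+\Gamma_{r-1}}\alpha\Big\}\le2\bar n\,e^{b(\ell+1)}e^{(k-T_\nu)/\alpha}.$$
This proves the lemma. ∎

Whenever $\nu\le\bar n$, we also have $\log\mathsf D\le(1+s)k+b\bar n=O(k^2)$. Lemmas 6–8 and (24) therefore give
$$\mathbb E\big[(\log\mathsf D)^+\,1\{\nu\le\bar n\}\big]\le\delta_k.\tag{25}$$

### D. Confirmation and Repetition

Choose $x_{\rm A},x_{\rm R}$ with $D(P_{x_{\rm A}}\|P_{x_{\rm R}})=C_1$. Message $\widehat W$ now repeats $x_{\rm A}$, and every other message repeats $x_{\rm R}$. Let $\Xi$ be the running sum of $\log(P_{x_{\rm A}}/P_{x_{\rm R}})$ over the new outputs. The decoder accepts as soon as $\Xi\ge(\log\mathsf D)^++\log\frac1\epsilon$, and it rejects as soon as $\Xi\le-\log k$.

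On acceptance, the posterior mean of $|W-\widehat W|^s$ is at most $\mathsf De^{-\Xi}\le\epsilon$.

Let $q$ be the probability that the round is accepted. Ville's inequality shows that a correct tentative decision is rejected with probability at most $1/k$. Hence $q=1-O(1/k)$.

If $\widehat W\ne W$, Wald's identity bounds the mean confirmation length by $O(\log k)$. If $\widehat W=W$, it shows that $C_1$ times the mean length is the mean final value of $\Xi$. That value is at most $(\log\mathsf D)^++b+1\{\text{accept}\}\log\frac1\epsilon$. By (25), one round has mean length at most
$$N_\alpha(M)+\delta_k+\frac q{C_1}\log\frac1\epsilon.\tag{26}$$

Repeat rounds until the first acceptance, applying a fresh uniform cyclic shift to the message in each round. The rounds are independent and identically distributed. The total mean time is at most (26) divided by $q$, which is
$$N_\alpha(M)+\frac1{C_1}\log\frac1\epsilon+\delta_k.$$
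Finally, guess the shifted indices of the accepted round in order of their distance from $\widehat W$. Then $G-1$ is at most twice the error in that index, so $\mathbb E[(G-1)^s]\le2^s\epsilon$. Replacing $\epsilon$ by $2^{-s}\epsilon$ completes the proof. ∎

## VIII. Proofs of Theorems 2 and 3

*Proof of Theorem 2:* Since $H\le H_\alpha$, (14) bounds both $\mathbb E[A_\tau]$ and $\mathbb E[\Phi_\tau]$ by $\mathbb E[H_\alpha(\boldsymbol\rho(\tau))]$. Thus $\mathbb E[\Pi^+_\tau]\ge0$ implies (9).

If $\mathbb E[H_\alpha(\boldsymbol\rho(\tau))]\le h$, then (17) holds with $\epsilon=1$, because $\Phi'\le\Phi$. Section VI then gives the lower bound on $N_{\rm H}^*$. For the upper bound, apply Theorem 1 with $\epsilon=k^{-2s}$. By (18), the expected terminal Rényi entropy tends to zero. ∎

*Proof of Theorem 3:* (a) Let $P$ attain $C_\alpha^{\rm S}>0$, with output law $Q$. Its support contains two distinct rows. Put $p=P\times P$ and $g(y)=(\sum_xP(x)P_x(y)^\alpha)^{1/\alpha}$, so that $sC_\alpha^{\rm S}=-\log\sum_yg(y)$. Jensen's inequality gives
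$$\sum_yg(y)\ge\big(\mathbb E[e^{-(1-\alpha)\imath}]\big)^{1/\alpha}>e^{-sI(p)},$$
$$sC_\alpha^{\rm S}\le\sum_yQ(y)\log\frac{Q(y)}{g(y)}<\sum_zP(z)D(Q\|P_z).$$
The last inequality in each line is strict because the rows in the support are positive and not all equal. The first line gives $I(p)>C_\alpha^{\rm S}$. With the second line and (4), we get $B(p)>\alpha(1+s)C_\alpha^{\rm S}=C_\alpha^{\rm S}$.

(b) The equality $I(p)=C$ forces $Q_z^p=P_Y^*$ whenever $p(z)>0$. By (4), the largest $B(p)$ among such laws is $\alpha(C+\widetilde C)$. This is at least $C$ exactly when $\widetilde C\ge sC$.

(c) Let $\alpha$ be exceptional, let $p\in\mathcal P^*$, and let $p(z,x)>0$. By (12), $R$ is the capacity of the channel restricted to the support of $p(\cdot|z)$, and $\alpha=R/D(P_x\|P_z)$. This leaves finitely many possible orders.

If $\imath-\jmath$ were constant under $p$, then $P_x^{1-\alpha}$ would be proportional to $Q_z^pP_z^{-\alpha}$ for every $x$ in the support of $p(\cdot|z)$. These rows would then coincide, contradicting $R>0$. Hence $V>0$.

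(d) Relation (12) requires two distinct rows, both different from $P_z$. An exceptional order therefore needs at least three inputs.

For a binary-input channel, $D(P_x\|P_Y^*)=C$ for both inputs. Let $v_x=P_x/P_Y^*-1$, which has mean zero under $P_Y^*$. For $v>-1$ and $v\ne0$,
$$(2+v)\log(1+v)<2v+v^3/6.$$
Indeed, the two sides agree to first order at zero, and their second derivatives satisfy $v/(1+v)^2<v$. Hence
$$D(P_Y^*\|P_x)-C=-\mathbb E_{P_Y^*}[(2+v_x)\log(1+v_x)]>-\tfrac16\mathbb E_{P_Y^*}[v_x^3].$$
Since $v_0$ is a negative multiple of $v_1$, the right side is non-negative for one of the inputs. Thus $\widetilde C>C$. ∎

## IX. Conclusion

For DMCs with $C>0$ and $C_1<\infty$, the rate $R_\alpha$ is both the speed limit for posterior Rényi entropy below order one and the cutoff rate of VLF codes. Feedback at fixed blocklength leaves the cutoff rate unchanged. With a variable decoding time it raises the cutoff rate on every such channel, and it raises it to capacity when $s\le\widetilde C/C$. A square-root term appears exactly when the minimizer of $\varphi$ is not unique.

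We have not determined the coefficient of $\log\log M$ at regular orders, or the transition as $\alpha$ approaches an exceptional order while $M$ grows.

## Appendix A: Proof of Lemma 2

We first show that, for some $c>0$,
$$\varphi(\mu)\ge R+c\operatorname{dist}(\mu,[\mu_-,\mu_+])^2,\qquad\mu\in[0,1].\tag{27}$$

Suppose that $\mu_+<1$, and take $\mu_j\downarrow\mu_+$. Along a subsequence, $\varphi(\mu_j)=h_{\mu_j,z}(P^j)>R$ for a fixed $z$ and laws $P^j\to P$. Since $h_{\mu_+,z}(P^j)\le R$, each affine function $\mu\mapsto h_{\mu,z}(P^j)$ is increasing. In the limit, $h_{\mu_+,z}(P)=R$, and $h_{\mu,z}(P)\ge R$ for $\mu\ge\mu_+$.

Let $Q$ be the output law of $P$. By (11), $g_{\mu_+,z}(x;Q)\le R$ for all $x$. By (10), some $x$ satisfies $g_{\mu_j,z}(x;Q)>R$ for infinitely many $j$. For this input,
$$g_{\mu,z}(x;Q)=R+\gamma(\mu-\mu_+)\quad\text{with }\gamma>0.$$
Mix $P$ with weight $w$ on $x$. Using (10) and $D\le\chi^2$, we get
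$$\varphi(\mu)\ge R+w\gamma(\mu-\mu_+)-w^2\chi^2(P_x\|Q),\qquad\mu\ge\mu_+.$$
Taking $w$ to be a small multiple of $\mu-\mu_+$ proves (27) to the right of $\mu_+$. The argument to the left of $\mu_-$ is symmetric.

Write $\zeta$ for the distance in (27). Then
$$\varphi(\mu)-\mu u\ge R-\max\{\mu_+u,\mu_-u\}+c\zeta^2-\zeta|u|\ge i(u)$$
with $\kappa=\frac1{4c}$. The lemma follows from (5). ∎

## Appendix B: Proof of Lemma 6

The noises in (23) are martingale differences for the filtration generated by the triples $(Z_r,X_r,Y_r)$ with $r\le t-\ell$. The controls are predictable for this filtration. Let $b_1$ be a constant bounding the increments of $\lambda$ and $\psi$.

The drift of $\lambda$ is at least $R/2$, so the stopping times below are integrable. Optional stopping in (23), together with (13), gives
$$R\,\mathbb E[\nu]=\mathbb E[\lambda_\nu]+d\,\mathbb E\sum_{t\le\nu}u_t^--\mu_+\mathbb E[\psi_\nu]+\kappa\,\mathbb E\sum_{t\le\nu}u_t^2.\tag{28}$$

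### Regular Orders

Let $\nu$ be the first time with $\lambda_t\ge k'$. Put
$$c_1=2R+2b_1^2,\qquad L=\max\{1,\,2b_1,\,(c_1+1)/u_0\},\qquad w_t=k'+L-\lambda_t.$$
For $t\le\nu$, we have $w_{t-1}>L$ and $w_t\ge w_{t-1}/2$. The drift of $\log w_t$ is at most $-R/(2w_{t-1})$. Hence
$$\mathbb E\sum_{t\le\nu}\frac1{w_{t-1}}=O(\log k).\tag{29}$$

Consider the potential $\mathcal V=\mathcal V_1+\mathcal V_2$, where
$$\mathcal V_1(\psi)=-\int_0^\psi\frac{dv}{L+v^+},\qquad\mathcal V_2(\psi,w)=\frac{\sqrt{w^2+L^2(\psi^+)^2}-w}{L^2}.$$
Both functions are continuously differentiable and piecewise smooth. Set
$$\beta_1=-\mathcal V_1'=\frac1{L+\psi^+},\qquad\beta_2=\partial_\psi\mathcal V_2=\frac{\psi^+}{\sqrt{w^2+L^2(\psi^+)^2}}.$$
Direct calculation gives
$$0\le\beta_1,\beta_2\le\frac1L,\qquad\beta_1\beta_2\le\frac1w,\qquad|\partial_w\mathcal V_2|\le\beta_2^2,\qquad\mathcal V_1''\le\beta_1^2,\qquad\|\nabla^2\mathcal V_2\|\le\frac1w.$$

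Use the control $u=(c_1+1)(\beta_2-\beta_1)$, which satisfies $|u|\le u_0$. During one step, $\beta_1$ and $1/w$ at most double. By Taylor's theorem, the drift of $\mathcal V$ is at most
$$-u(\beta_2-\beta_1)+2R\beta_2^2+2b_1^2\Big(\beta_1^2+\frac1w\Big)\le-(\beta_2-\beta_1)^2+\frac{3c_1}w,$$
where we used $\beta_1^2+\beta_2^2\le(\beta_2-\beta_1)^2+2/w$.

Initially $\mathcal V=0$. At time $\nu$ we have $w\le L$, and so $\mathcal V\ge|\psi_\nu|/(2L)-2$. Summing the drift and applying (29) gives
$$\mathbb E|\psi_\nu|+\mathbb E\sum_{t\le\nu}u_t^2=O(\log k).$$
When $\psi_{t-1}\le0$, the control equals the constant $-(c_1+1)/L$. The expected number of such steps is therefore $O(\log k)$. Since the increments are bounded, $\mathbb E[-\min_{r\le\nu}\psi_r]=O(\log k)$ as well. Finally, $\lambda_\nu\le k'+b_1$, and (28) with $d=0$ proves the lemma.

### Exceptional Orders

Put $\eta=n^{-1/4}$, $n_2=\lceil n^{3/4}\rceil$, and $n_1=\lfloor k'/R\rfloor-2n_2$. For large $n$, use
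$$u_t=\begin{cases}-\eta\,1\{\psi_{t-1}<0\},&t\le n_1,\\ \min\{\psi_{n_1}^+/n_2,\ u_0\},&n_1<t\le n_1+n_2,\\ 0,&t>n_1+n_2.\end{cases}$$
Let $\nu$ be the first $t\ge n_1+n_2$ with $\lambda_t\ge k'$. Write $S_t=\sum_{r\le t}e_{r-\ell}$ and $\Upsilon=\sum_tu_t^-$.

Just before the last negative control, $\psi$ is negative. Hence
$$\Upsilon\le\eta+\max_{t\le n_1}(-S_t).$$
Doob's inequality gives $\mathbb E[\Upsilon^2]=O(n)$ and $\mathbb E[\psi_{n_1}^2]=O(n)$. The expected number of nonzero controls up to $n_1$ is $\mathbb E[\Upsilon]/\eta=o(n)$. All other steps use $p^0$, so $\langle S\rangle_{n_1}/n\to V$ in probability. By Lemma 5,
$$\mathbb E[\Upsilon]\le\sqrt{2Vn/\pi}+o(\sqrt n).\tag{30}$$

It remains to bound the other terms. First,
$$\mathbb E\sum_tu_t^2\le\eta\,\mathbb E[\Upsilon]+\mathbb E[\psi_{n_1}^2]/n_2=O(n^{1/4}).$$

Next, $|i(u)-R|=O(|u|)$ and $\sum_t|u_t|\le\Upsilon+\psi_{n_1}^+$. Thus $\zeta=\lambda_{n_1+n_2}-R(n_1+n_2)$ has second moment $O(n)$, and
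$$\mathbb E[\lambda_\nu-k']\le b_1+\mathbb E[(\zeta-Rn_2)^+]=O(n^{1/4}).$$
Wald's identity then gives $\mathbb E[\nu-n_1]=O(n_2)$. By Doob's inequality, $S^*=\max_{n_1\le t\le\nu}|S_t-S_{n_1}|$ has mean $O(n^{3/8})$.

For $t\le n_1$, looking back to the last time at which $\psi$ was non-negative gives
$$-\psi_t\le\eta+\max_{r\le t}\big(S_r-S_t-\eta(t-r)\big).$$
By Azuma's inequality, each term in the maximum exceeds $y>0$ with probability at most $e^{-c'\eta y}$, for a constant $c'>0$. A union bound over the $O(n^2)$ pairs $(r,t)$ gives $\mathbb E[-\min_{t\le n_1}\psi_t]=O(n^{1/4}\log n)$.

For $n_1\le t\le\nu$, the choice of control implies
$$\psi_t\ge\min\{\psi_{n_1},0\}-S^*,\qquad\psi_\nu\le(\psi_{n_1}-u_0n_2)^++S^*.$$
Since $\mathbb E[(\psi_{n_1}-u_0n_2)^+]=O(n/n_2)$, we conclude that
$$\mathbb E|\psi_\nu|+\mathbb E\big[-\min_{t\le\nu}\psi_t\big]=O(n^{3/8}).$$
Substituting these estimates and (30) into (28) proves the lemma. ∎

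## References

[1] M. V. Burnashev, "Data transmission over a discrete channel with feedback: Random transmission time," *Probl. Inf. Transm.*, vol. 12, no. 4, 1976.

[2] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, no. 6, 1979.

[3] P. Berlin, B. Nakiboğlu, B. Rimoldi, and E. Telatar, "A simple converse of Burnashev's reliability function," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[5] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

[6] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

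[7] C. Bunte and A. Lapidoth, "On the listsize capacity with feedback," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[8] A. Burin and O. Shayevitz, "Reducing guesswork via an unreliable oracle," arXiv:1703.01672, 2017.

[9] S. Borade, B. Nakiboğlu, and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[10] B. Nakiboğlu, S. K. Gorantla, L. Zheng, and T. P. Coleman, "Bit-wise unequal error protection for variable-length block codes with feedback," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[11] B. D. Kudryashov, "Message transmission over a discrete channel with noiseless feedback," *Probl. Inf. Transm.*, vol. 15, no. 1, 1979.

[12] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, 1963.

[13] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

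[14] C. T. Li and A. El Gamal, "An efficient feedback coding scheme with low error probability for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.

[15] O. Shayevitz and M. Feder, "A simple proof for the optimality of randomized posterior matching," arXiv:1507.08929, 2015.

[16] R. Waeber, P. I. Frazier, and S. G. Henderson, "Bisection search with noisy responses," *SIAM J. Control Optim.*, vol. 51, no. 3, 2013.

[17] R. Durrett and S. I. Resnick, "Functional limit theorems for dependent variables," *Ann. Probab.*, vol. 6, no. 5, 1978.
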